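# Sharp lower bounds for diffusion approximations of nonlinear systems with fast periodic sampling and small white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a smooth nonlinear feedback system which is sampled with period $\delta$ and perturbed by white noise of size $\varepsilon$. Its state is in general not Markov, but Dhama and Pahlajani showed that it is pathwise close to a Markov process. We ask how close such an approximation can be. Let $\varepsilon,\delta\searrow0$, with $\delta$ at least a fixed power of $\varepsilon$, and consider approximations that are Markov in the filtration of the system. Among diffusions whose coefficients obey a fixed, sufficiently large Lipschitz bound, the least expected uniform error on $[0,T]$ is
$$\big(\sqrt{8/27}\,\Lambda+o(1)\big)\,\varepsilon\delta^{3/2}\sqrt{\log(1/\delta)},$$
where $\Lambda$ is explicit. The noise may be degenerate. For scalar systems, the same formula holds over all continuous strong Markov processes. When $\Lambda>0$, the order of the error persists for drift Lipschitz constants up to a small multiple of $1/\delta$, and a planar example shows that this range cannot be enlarged in order of magnitude.

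## 1. Introduction

When a feedback law $\kappa$ is implemented digitally, the control is recomputed every $\delta$ units of time and held constant in between. A control-affine system with small Brownian perturbations is then described by the stochastic differential equation (SDE)
$$dX_t=\big[f(X_t)+g(X_t)\kappa(X_{\pi_\delta(t)})\big]dt+\varepsilon\sigma(X_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^n, \tag{1}$$
where $\pi_\delta(t)\triangleq\delta\lfloor t/\delta\rfloor$. As $\varepsilon,\delta\searrow0$, the process $X$ converges to the solution of $\dot x=b(x)$, where $b\triangleq f+g\kappa$.

Dhama and Pahlajani [DP23] distinguish Regimes 1, 2 and 3, in which $\mathsf c\triangleq\lim\delta/\varepsilon$ is respectively zero, positive and finite, or infinite. Put $\mathsf J\triangleq gD\kappa$ and $\varkappa(\varepsilon)\triangleq|\delta/\varepsilon-\mathsf c|$. In Regimes 1 and 2 they prove
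$$\mathbb E\sup_{t\le T}|X_t-x_t-\varepsilon Z_t|\le C\varepsilon\big(\varepsilon+\sqrt\delta+\varkappa(\varepsilon)\big), \tag{2}$$
where
$$dZ_t=\Big[Db(x_t)Z_t-\frac{\mathsf c}{2}(\mathsf Jb)(x_t)\Big]dt+\sigma(x_t)\,dW_t,\qquad Z_0=0. \tag{3}$$
They point out that (2) allows a process with short memory to be replaced by the Markov process $x+\varepsilon Z$. Our question is how accurate a replacement of this kind can be.

Without sampling there is no obstruction. The state is Markov, and it has a pathwise expansion to every order in $\varepsilon$ [Bla62]. With sampling, we find an obstruction of size $\Gamma r$, where
$$r\triangleq\varepsilon\delta^{3/2}\sqrt{\log(1/\delta)},\qquad \Gamma\triangleq\sqrt{\tfrac8{27}}\,\Lambda,\qquad \Lambda\triangleq\max_{t\le T}\max_{\|v\|=1}|\mathsf J(x_t)\sigma(x_t)v|. \tag{4}$$

We briefly review earlier work. Linear systems were treated in [DP20]. Estimates uniform in time were obtained in [DS24], and random sampling was studied in [IK26]. These papers give upper bounds for a first-order approximation, and in Regimes 1 and 2 their bounds contain a term of order at least $\varepsilon\sqrt\delta$. We know of no earlier lower bound for this problem.

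Several neighbouring questions have been studied. Mimicking theorems [BS13] reproduce the one-time marginals of a non-Markov process. Modified equations [Sha06, DF12] approximate a numerical scheme in the weak sense. Exact constants for the uniform error are known for schemes that use finitely many values of $W$ [MG02], whereas our approximations may use all of $W$. The closest qualitative result is due to Lowther [Low09]. He showed that the strong Markov property of scalar diffusions passes to limits which are continuous in probability, and that this fails in two dimensions.

Our contribution is as follows. We assume that the coefficients are smooth, that $\delta$ is at least a fixed power of $\varepsilon$, and that the Markov property refers to the filtration of the system.

- Theorem 2.3 shows that $(\Gamma+o(1))r$ is the optimal error among diffusions with a fixed, sufficiently large Lipschitz bound. For $n=1$, it is optimal among all continuous strong Markov processes.
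- Theorem 2.4 shows that, if $\Lambda>0$, an error $o(r)$ requires stiffness of order at least $1/\delta$. In one planar example, any larger order suffices.
- Theorem 2.5 removes $\sqrt\delta$ from (2), and shows that higher powers of $\varepsilon$ cannot improve the order further when $\delta=\mathsf c\varepsilon$ and $\Lambda>0$.

Thus, when $\delta=\mathsf c\varepsilon$ and $\Lambda>0$, the bound (2) has order $\varepsilon^{3/2}$. The best power expansion has error of order $\varepsilon^2$. The best diffusion in our classes has error of order $\varepsilon^{5/2}\sqrt{\log(1/\varepsilon)}$.

The lower bound rests on one observation. The expected future of $X$ depends on the noise received since the last sample, while the present state carries almost no information about that noise. An entropy argument makes this precise without any ellipticity assumption.

Section 2 contains the statements. Section 3 constructs the optimal diffusion and proves Theorem 2.5. Section 4 proves the lower bounds using four lemmas, whose proofs are in Section 5. Section 6 gives the planar example, and Section 7 concludes.

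### Notation and Conventions

As in [DP23], $|\cdot|$ is the one-norm and $\|\cdot\|$ is the Euclidean norm. We write $\|\xi\|_p\triangleq(\mathbb E|\xi|^p)^{1/p}$. For a path $y$, let $|y|_*\triangleq\sup_{t\le T}|y_t|$ and $\bar y_t\triangleq y_{\pi_\delta(t)}$. We also set
$$\tau_t\triangleq\pi_\delta(t)+\delta-t,\qquad A_t\triangleq\mathsf J(x_t)\sigma(x_t),\qquad L\triangleq\log(1/\delta).$$
Thus $\tau_t$ is the time remaining until the next sample. Constants $C$ may change from line to line and never depend on $\varepsilon$ or $\delta$. Limits are taken as $\varepsilon\searrow0$ with $\delta=\delta_\varepsilon\to0$, and estimates are asserted for small $\varepsilon$.

## 2. Problem Statement and Results

### 2.1. Problem Setup

Fix $T>0$ and a filtered probability space satisfying the usual conditions. Let $W$ be an $n$-dimensional $\{\mathscr F_t\}$-Brownian motion. The filtration may contain additional randomness.

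**Assumption 2.1.** The maps $f,g,\kappa,\sigma$, from $\mathbb R^n$ to $\mathbb R^n,\mathbb R^{n\times m},\mathbb R^m,\mathbb R^{n\times n}$ respectively, are infinitely differentiable. The map $g$ is bounded, and the others grow at most linearly.

**Assumption 2.2.** There is $q<\infty$ such that $\delta\ge\varepsilon^q$ for small $\varepsilon$.

Assumption 2.2 covers Regimes 2 and 3 and all power laws in Regime 1. It is used only to truncate the coefficients.

We consider two classes of adapted càdlàg processes $Y$ in $\mathbb R^n$ with $\mathbb E|Y_t|<\infty$. The process $Y$ may depend on $\varepsilon$ and $\delta$ in any way.

**The class $\mathscr L_K$.** We write $Y\in\mathscr L_K$ if, for all $0\le t<u\le T$, there is a deterministic map $\phi_{t,u}$ with
$$\mathbb E[Y_u\mid\mathscr F_t]=Y_t+\phi_{t,u}(Y_t),\qquad \operatorname{Lip}(\phi_{t,u})\le e^{K(u-t)}-1. \tag{5}$$

This class contains the usual diffusions. Indeed, suppose $dY=a_1(t,Y)dt+a_2(t,Y)dW'$, where $W'$ is any $\{\mathscr F_t\}$-Brownian motion. Assume that $a_i(t,0)$ is bounded and that $a_i(t,\cdot)$ has Euclidean Lipschitz constant $L_i$. By Itô's formula, solutions started at $y,y'$ at time $t$ have expected Euclidean distance at most $e^{(L_1+L_2^2/2)(s-t)}\|y-y'\|$ at time $s$. Integrating the drift gives (5) with
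$$K=\sqrt n\,L_1+L_2^2. \tag{6}$$

**The class $\mathscr S$, for $n=1$.** We write $Y\in\mathscr S$ if there is a strong Markov family $(P_{t,y})$ of laws on continuous real paths such that $P_{t,Y_t}$ is the conditional law of $(Y_u)_{u\ge t}$ given $\mathscr F_t$. The family may be time-inhomogeneous. It need not come from an SDE.

For a class $\mathscr C$, define
$$\mathsf E(\mathscr C)\triangleq\inf_{Y\in\mathscr C}\mathbb E|X-Y|_*.$$

### 2.2. Main Results

Recall $r,\Gamma,\Lambda$ from (4).

**Theorem 2.3 (Optimal error).** *Suppose Assumptions 2.1 and 2.2 hold.*

*(i) There is $K_0$, depending only on the coefficients, $x_0$ and $T$, such that for every fixed $K\ge K_0$,*
$$\lim\frac{\mathsf E(\mathscr L_K)}{\varepsilon\delta^{3/2}\sqrt{\log(1/\delta)}}=\sqrt{\frac8{27}}\,\Lambda.$$

*(ii) If $n=1$, the same limit holds with $\mathscr S$ in place of $\mathscr L_K$.*

*In both cases the limit is attained by an explicit time-inhomogeneous diffusion driven by $W$.*

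We next allow $K$ to grow.

**Theorem 2.4 (Stiff approximations).** *Suppose Assumptions 2.1 and 2.2 hold.*

*(i) We have $\liminf\mathsf E(\mathscr L_{1/(4\delta)})/r\ge\Gamma/10$.*

*(ii) There is a linear system with $n=2$, degenerate noise and $\Lambda=1$ for which $\mathsf E(\mathscr L_{K_\varepsilon})=o(r)$ whenever $K_\varepsilon\delta\to\infty$. This error is achieved by diffusions driven by $W$.*

In particular, Theorem 2.3(ii) does not extend to two dimensions. Our last result concerns the approximation in (2).

**Theorem 2.5 (Power expansions).** *Suppose Assumption 2.1 holds.*

*(i) In Regimes 1 and 2, $\mathbb E|X-x-\varepsilon Z|_*\le C\varepsilon(\varepsilon+\varkappa(\varepsilon))$.*

*(ii) Let $\delta=\mathsf c\varepsilon$ with $\mathsf c>0$, and let $\Lambda>0$. For any deterministic vectors $z_\varepsilon$ and any random vectors $Z^{(1)},\dots,Z^{(k)}$ not depending on $\varepsilon$,*
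$$\liminf\ \varepsilon^{-2}\,\mathbb E\Big|X_T-z_\varepsilon-\sum_{j=1}^k\varepsilon^jZ^{(j)}\Big|>0.$$

### 2.3. Applications to control

The matrix $A_t=(gD\kappa\,\sigma)(x_t)$ describes how a disturbance passes through the feedback law and back into the plant. Theorem 2.3 shows that its largest gain along the ideal trajectory determines the cost of omitting the held sample from the model.

For example, the inverted pendulum in [DP23] has $g=(0,-\cos x_1)^\top$, $\sigma=I$ and $\nabla\kappa(0)=(2,1.13)$. If it starts at the upright equilibrium, then $\Lambda=\sqrt{4+1.13^2}$ and $\Gamma\approx1.25$.

## 3. Upper Bounds

We begin with a reduction. The lemmas of this section are proved in Section 3.3.

**Lemma 3.1.** *Multiply $f,g,\kappa,\sigma$ by a smooth compactly supported function equal to one on $\{|y|\le|x|_*+1\}$. Let $X'$ solve (1) with these coefficients. Then $\mathbb E|X-X'|_*\le C_p\varepsilon^p$ for every $p$.*

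This truncation does not change $x$, $Z$ or $A$. Its error is $o(\varepsilon^2)$, and it is $o(r)$ under Assumption 2.2. **We may therefore assume from now on that the coefficients have compact support.**

### 3.1. Construction of the optimal diffusion

**Proposition 3.2.** *There are coefficients $\beta,\Sigma$, piecewise continuous in $t$, with the following properties. They and each of their spatial derivatives are bounded uniformly in $t,\varepsilon,\delta$, and $|\beta-b|+|\Sigma-\sigma|\le C\delta$. The solution of*
$$dY^\circ_t=\beta(t,Y^\circ_t)\,dt+\varepsilon\Sigma(t,Y^\circ_t)\,dW_t,\qquad Y_0^\circ=x_0, \tag{7}$$
*satisfies*
$$X_t-Y^\circ_t=\varepsilon\tau_tA_t(W_t-\bar W_t)+R_t,\qquad \mathbb E|R|_*=o(r). \tag{8}$$
*Moreover, $\mathbb E|X-Y^\circ|_*\le(\Gamma+o(1))r$. If $\Gamma>0$, then $\mathbb P(|X-Y^\circ|_*>2\Gamma r)\to0$.*

Let $x^\delta$ solve (1) with $\varepsilon=0$, and set $\Delta\triangleq(X-\bar X)-(x^\delta-\bar x^\delta)$. We need two estimates.

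**Lemma 3.3.** *We have $|x^\delta-x|_*+|x^\delta-\bar x^\delta|_*\le C\delta$ and $\big\||X-x^\delta|_*\big\|_p\le C_p\varepsilon$ for every $p\geq 1$. Also,*
$$\sup_t\|\Delta_t\|_4\le C\varepsilon\sqrt\delta,\qquad \big\||\Delta-\varepsilon\sigma(\bar X)(W-\bar W)|_*\big\|_4\le C\varepsilon\delta^{3/4}.$$

**Lemma 3.4.** *Let $G\triangleq\varepsilon|\tau A(W-\bar W)|_*$. Then $\mathbb EG\le(\Gamma+o(1))r$, and $\mathbb P(G>\gamma r)\to0$ for each $\gamma>\Gamma$. Also, $\big\||W-\bar W|_*\big\|_2\le C\sqrt{\delta L}$.*

*Proof of Proposition 3.2.* Put $H(y,z)\triangleq g(y)[\kappa(z)-\kappa(y)]$, so that the drift in (1) is $b(X)+H(X,\bar X)$. In the spirit of Artstein's reduction for delayed controls [Art82], define
$$\hat X_t\triangleq X_t+\tau_tH(X_t,\bar X_t).$$
The added term vanishes at both ends of every sampling interval, so $\hat X$ is continuous. Since $\dot\tau=-1$ inside each interval, Itô's formula gives
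$$d\hat X=[b(X)+\tau U(X,\bar X)]\,dt+\varepsilon[\sigma(X)+\tau V(X,\bar X)]\,dW,$$
where $V(y,z)\triangleq D_yH(y,z)\sigma(y)$ and
$$U(y,z)\triangleq D_yH(y,z)[b(y)+H(y,z)]+\frac{\varepsilon^2}2\sum_{i,j}(\sigma\sigma^\top)_{ij}(y)\,\partial_{y_i}\partial_{y_j}H(y,z).$$

Note that $D_yH(y,y)=-\mathsf J(y)$. Define
$$\beta_0(t,y)\triangleq b(y)+\tau_tU(y,y),\qquad \Sigma_0(t,y)\triangleq(I-\tau_t\mathsf J(y))\sigma(y),$$
together with the defects
$$\begin{aligned}\rho(t,y,z)&\triangleq b(y)+\tau_tU(y,z)-\beta_0(t,y+\tau_tH(y,z)),\\ \rho'(t,y,z)&\triangleq\sigma(y)+\tau_tV(y,z)-\Sigma_0(t,y+\tau_tH(y,z)).\end{aligned}$$
Both defects vanish when $y=z$, and their $C^2$ norms in $(y,z)$ are at most $C\delta$.

A smooth map $F$ vanishing on the diagonal can be written as $F(y,z)=F_1(y,z)(y-z)$, where $F_1(y,z)\triangleq\int_0^1D_yF(z+s(y-z),z)\,ds$. Since $|x^\delta-\bar x^\delta|\le C\delta$, it follows that
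$$\big|F(X,\bar X)-F(x^\delta,\bar x^\delta)-F_1(X,\bar X)\Delta\big|\le C\|F\|_{C^2}\,\delta\,|X-x^\delta|_*. \tag{9}$$

Set $\rho_t\triangleq\rho(t,x^\delta_t,\bar x^\delta_t)$. This function is deterministic, and $|\rho_t|\le C\delta^2$. By (9) and Lemma 3.3,
$$\|\rho(t,X_t,\bar X_t)-\rho_t\|_2+\varepsilon\|\rho'(t,X_t,\bar X_t)\|_2\le C\varepsilon\delta^{3/2}.$$
Let $\hat Y$ solve
$$d\hat Y=[\beta_0(t,\hat Y)+\rho_t]\,dt+\varepsilon\Sigma_0(t,\hat Y)\,dW,\qquad\hat Y_0=x_0. \tag{10}$$
The inequalities of Doob and Gronwall give $\big\||\hat X-\hat Y|_*\big\|_2\le C\varepsilon\delta^{3/2}$.

The deterministic function $w_t\triangleq\tau_tH(x_t^\delta,\bar x_t^\delta)$ is continuous and piecewise smooth, with $|w|\le C\delta^2$ and $|\dot w|\le C\delta$. Put $Y^\circ\triangleq\hat Y-w$. Then (7) holds with
$$\beta(t,y)=\beta_0(t,y+w_t)+\rho_t-\dot w_t,\qquad\Sigma(t,y)=\Sigma_0(t,y+w_t),$$
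and these coefficients have the stated bounds. Moreover,
$$X-Y^\circ=(\hat X-\hat Y)-\tau\big[H(X,\bar X)-H(x^\delta,\bar x^\delta)\big].$$

Apply (9) with $F=H$. Since $H_1(y,y)=-\mathsf J(y)$, Lemma 3.3 gives
$$\big\||H_1(X,\bar X)\sigma(\bar X)+A|_*\big\|_2\le C(\varepsilon+\delta).$$
The last estimates in Lemmas 3.3 and 3.4 now give (8), with
$$\mathbb E|R|_*\le C\varepsilon\delta^{3/2}+C(\varepsilon+\delta)r=o(r).$$
The remaining claims follow from Lemma 3.4. ∎

By (6), $Y^\circ\in\mathscr L_{K_0}$ for a fixed $K_0$. We denote its maps in (5) by $\phi^\circ_{t,u}$. If $n=1$, then also $Y^\circ\in\mathscr S$.

### 3.2. Proof of Theorem 2.5

*Part (i).* Here $\delta\le C\varepsilon$, so $\big\||\hat Y-x|_*\big\|_p\le C_p\varepsilon$. Let $\mathsf D\triangleq\hat Y-x-\varepsilon Z$. By (3) and (10),
$$d\mathsf D=\Big[Db(x)\mathsf D+\alpha+\rho_t-\big(\tau-\tfrac{\mathsf c\varepsilon}2\big)(\mathsf Jb)(x)\Big]dt+\alpha'\,dW, \tag{11}$$
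where
$$\begin{aligned}\alpha&=b(\hat Y)-b(x)-Db(x)(\hat Y-x)-\tau[(\mathsf Jb)(\hat Y)-(\mathsf Jb)(x)]+O(\varepsilon^2\delta),\\ \alpha'&=\varepsilon[\sigma(\hat Y)-\sigma(x)]-\varepsilon\tau(\mathsf J\sigma)(\hat Y).\end{aligned}$$
Both $\alpha$ and $\alpha'$ are $O(\varepsilon^2)$ in every $L^p$, uniformly in time.

The function $\tau-\delta/2$ has mean zero on each sampling interval, and $(\mathsf Jb)(x_t)$ is Lipschitz in $t$. Hence $|\int_0^t(\tau_s-\delta/2)(\mathsf Jb)(x_s)ds|\le C\delta^2$. The Burkholder–Davis–Gundy (BDG) and Gronwall inequalities give
$$\big\||\mathsf D|_*\big\|_p\le C_p\,\varepsilon(\varepsilon+\varkappa(\varepsilon)). \tag{12}$$
Since $\mathbb E|X-\hat Y|_*\le C(r+\delta^2)\le C\varepsilon^2$, part (i) follows.

*Part (ii).* As in the error analysis of Euler schemes [JP98], the obstruction is a stochastic integral with a rapidly oscillating integrand. Now $\varkappa=0$, so (12) and Taylor's formula give, in $L^2$ and uniformly in time,
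$$\begin{aligned}\varepsilon^{-2}\alpha&=\tfrac12D^2b(x)(Z,Z)-\mathsf c\,(\tau/\delta)D(\mathsf Jb)(x)Z+o(1),\\ \varepsilon^{-2}\alpha'&=D\sigma(x)Z-\mathsf c\,(\tau/\delta)A+o(1).\end{aligned}$$
Let $\Psi_t$ be the propagator from $t$ to $T$ of $\dot z=Db(x_t)z$, and set
$$G_\varepsilon\triangleq\int_0^T\big(\tau_t/\delta-\tfrac12\big)\Psi_tA_t\,dW_t.$$
The integrand tends weakly to zero in $L^2[0,T]$, so $G_\varepsilon\to0$ weakly in $L^2(\mathbb P)$. Its covariance tends to $\frac1{12}\int_0^T\Psi AA^\top\Psi^\top dt\ne0$. Its fourth moments are bounded. Consequently, no subsequence of $G_\varepsilon$ converges in probability.

Apply variation of constants to (11). In the random time integral, $\tau/\delta$ may be replaced by its weak limit $1/2$. Since $r=o(\varepsilon^2)$, we obtain
$$X_T=z_\varepsilon'+\varepsilon Z_T+\varepsilon^2(Q-\mathsf cG_\varepsilon)+o(\varepsilon^2)\quad\text{in probability},$$
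where $z'_\varepsilon$ is deterministic and $Q$ does not depend on $\varepsilon$.

We may assume $k\ge2$. If (ii) fails, then along a subsequence, for some deterministic $z''_\varepsilon$,
$$z''_\varepsilon+\varepsilon^{-1}(Z_T-Z^{(1)})+Q-Z^{(2)}-\mathsf cG_\varepsilon\to0\quad\text{in probability}.$$
Multiplying by $\varepsilon$ shows that $Z_T-Z^{(1)}$ is almost surely constant, so its term can be absorbed into $z''_\varepsilon$. By tightness, $z''_\varepsilon$ is then bounded, and it converges along a further subsequence. Along that subsequence $G_\varepsilon$ converges in probability, a contradiction. ∎

### 3.3. Proofs of supporting Lemmas

*Proof of Lemma 3.3.* The coefficients are bounded and Lipschitz, so the first two estimates follow from the BDG and Gronwall inequalities.

The process $\Delta_t$ differs from $\varepsilon\int_{\pi_\delta(t)}^t\sigma(X_s)dW_s$ by at most $C\delta|X-x^\delta|_*$. This proves the third estimate and gives $\|X_s-\bar X_s\|_4\le C\sqrt\delta$. By BDG, the supremum of $|\Delta-\varepsilon\sigma(\bar X)(W-\bar W)|$ over one sampling interval therefore has $L^4$ norm at most $C\varepsilon\delta$. Summing fourth powers over at most $T/\delta+1$ intervals proves the last estimate. ∎

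*Proof of Lemma 3.1.* By local uniqueness, $X=X'$ on $[0,T]$ on the event $\{|X'-x|_*<1\}$. Lemma 3.3, applied to $X'$, shows that the complement has probability at most $C_p\varepsilon^{2p}$ once $\delta$ is small. Linear growth gives $\mathbb E|X|_*^2+\mathbb E|X'|_*^2\le C$. The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Lemma 3.4.* If $\Gamma=0$, then $G=0$. Otherwise, let $G_k$ be the supremum of $\delta^{-3/2}\tau_t|A_t(W_t-\bar W_t)|$ over the $k$th sampling interval. Then $\mathbb EG_k\le C$.

Since $|z|=\max_{\lambda\in\{\pm1\}^n}\lambda\cdot z$, the variable $G_k$ is the supremum of a centered Gaussian family. Its variances are at most
$$\Lambda^2\max_{0\le s\le1}s(1-s)^2=\tfrac4{27}\Lambda^2=\tfrac12\Gamma^2,$$
the maximum being attained at $s=1/3$. A Gaussian supremum with variances at most $v$ exceeds its mean by $z>0$ with probability at most $e^{-z^2/(2v)}$ [BLM13, Chapter 5]. Hence
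$$\mathbb P\big(\max_kG_k>C+z\big)\le(T/\delta+1)\,e^{-z^2/\Gamma^2}.$$
This gives the claim about $\mathbb P(G>\gamma r)$, and integration gives the claim about $\mathbb EG$. The same argument applies to $\delta^{-1/2}|W-\bar W|_*$. ∎

## 4. Lower Bounds

The lower bounds are trivial if $\Gamma=0$, so we assume $\Gamma>0$ throughout this section.

### 4.1. Proof of Theorem 2.3

**Proposition 4.1.** *Fix $K\ge K_0$. Along a sequence $\varepsilon\searrow0$, let $Y\in\mathscr L_K$, or let $n=1$ and $Y\in\mathscr S$. Suppose $\mathbb E|X-Y|_*\le Cr$. Then*
$$\mathbb P(|X-Y|_*<\gamma r)\to0\qquad\text{for every }\gamma\in(0,\Gamma).$$

*Proof of Theorem 2.3.* Proposition 3.2 gives the upper bound for both classes. For the lower bound, choose $Y$ within $o(r)$ of the infimum. Proposition 4.1 applies and gives $\liminf\mathbb E|X-Y|_*/r\ge\gamma$ for every $\gamma<\Gamma$. ∎

### 4.2. Proof of Proposition 4.1

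We first state the lemmas we need. Fix $0\le s<s'\le T$, and put
$$\mathcal K\triangleq\{k:[k\delta,(k+1)\delta]\subset[s,s']\},\qquad t_k\triangleq k\delta+\delta/3.$$
Given deterministic Euclidean unit vectors $v_k$, the variables
$$\xi_k\triangleq v_k\cdot(W_{t_k}-W_{k\delta})/\sqrt{\delta/3}$$
are independent standard Gaussians.

For $y\in\mathbb R^n$, let $\tilde Y$ solve the equation in (7) on $[s,s']$, with
$$\tilde Y_s=y+\varepsilon\delta^2\zeta. \tag{13}$$
Here $\zeta$ is an independent standard Gaussian vector, defined on an extension of the probability space. This perturbation is $o(r)$, and it gives $\tilde Y$ a density even when $\sigma$ is degenerate.

We write $I(\cdot\,;\cdot)$ for mutual information, that is, the relative entropy of the joint law with respect to the product of the marginals.

**Lemma 4.2.** *Uniformly in $y$ and $(v_k)$, we have $\sum_{k\in\mathcal K}I(\xi_k;\tilde Y_{t_k})\le2nL+C$.*

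The next lemma deduces that the state cannot anticipate the signs of the extreme increments.

**Lemma 4.3.** *Fix $\theta\in(0,1)$. The following holds for small $\varepsilon$, uniformly in $y$, $(v_k)$ and the Borel sets $S_k^\pm$. If*
$$\mathbb P(\tilde Y_{t_k}\in S_k^+)+\mathbb P(\tilde Y_{t_k}\in S_k^-)\ge\tfrac12\qquad\text{for all }k\in\mathcal K, \tag{14}$$
*then, with probability at least $1/125$, there are $k\in\mathcal K$ and a sign such that*
$$\pm\xi_k\ge\theta\sqrt{2L}\quad\text{and}\quad\tilde Y_{t_k}\in S_k^\pm. \tag{15}$$

The last two lemmas are used only for $\mathscr S$.

**Lemma 4.4.** *If $Y\in\mathscr S$ and $t<u$, then $\mathbb E[Y_u\mid\mathscr F_t]=\chi_{t,u}(Y_t)$ for a nondecreasing map $\chi_{t,u}:\mathbb R\to[-\infty,\infty]$.*

**Lemma 4.5.** *Let $n=1$ and $\eta>0$, and suppose $\sigma(x_t)\neq0$ on $[s,s']$. There are random variables $Y_k'$ such that*
$$d_{TV}\big(\operatorname{Law}Y_k',\operatorname{Law}\tilde Y_{t_k}\big)\to0,\qquad\mathbb P\big(2\eta r\le Y_k'-\tilde Y_{t_k}\le6\eta r\big)\to1,$$
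*uniformly over $k\in\mathcal K$ and $|y-x_s|\le\sqrt{\varepsilon+\delta}$.*

*Proof of Proposition 4.1.*

**Step 1: Setup.** Choose $\theta\in(0,1)$ and $\eta>0$ with $\theta^2\Gamma-5\eta>\gamma$. By duality, $\Lambda=\max_t\max_{\lambda\in\{\pm1\}^n}\|A_t^\top\lambda\|$. We can therefore choose $\lambda\in\{\pm1\}^n$ and an interval $[u_0,u]\subset[0,T]$ of positive length such that
$$\|A_t^\top\lambda\|\ge\theta\Lambda\ \text{ on }[u_0,u],\qquad e^{K(u-u_0)}-1\le\min\Big\{\frac12,\frac\eta{3\Gamma}\Big\}. \tag{16}$$
If $n=1$, take $\lambda=1$. Set $v_k\triangleq A_{t_k}^\top\lambda/\|A_{t_k}^\top\lambda\|$.

Fix an integer $\ell$, and divide $[u_0,u]$ into $\ell$ equal blocks $[s_j,s_{j+1}]$. On block $j$, define $\tilde Y$ by (13), with $y=Y^\circ_{s_j}$ and a fresh Gaussian vector $\zeta_j$. The expected supremum of $|\tilde Y-Y^\circ|$ on a block is at most $C\varepsilon\delta^2=o(r)$.

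Let $\Omega_*$ be the event that
$$|R|_*\le\eta r,\qquad|X-Y^\circ|_*\le2\Gamma r,\qquad|\tilde Y-Y^\circ|\le\eta r/4\ \text{ on every block}.$$
Then $\mathbb P(\Omega_*)\to1$. Since $\tau_{t_k}=2\delta/3$, equation (8) shows that on $\Omega_*$,
$$\pm\xi_k\ge\theta\sqrt{2L}\quad\Longrightarrow\quad\pm\lambda\cdot(X_{t_k}-Y^\circ_{t_k})\ge(\theta^2\Gamma-\eta)r. \tag{17}$$

**Step 2: The predicted terminal error moves in few blocks.** Define the martingale
$$M_t\triangleq\lambda\cdot\mathbb E[Y_u-Y^\circ_u\mid\mathscr F_t].$$
By hypothesis and Proposition 3.2, $\mathbb E|M_u|\le Cr$. Call block $j$ *quiet* if $|M_{t_k}-M_{s_j}|\le\eta r/4$ for every $k$ in its index set $\mathcal K$. Let $\vartheta_j$ be the first $t_k$ at which this fails, or $s_{j+1}$ if the block is quiet.

Burkholder's inequality [Bur73, Theorem 3.1] states that a discrete martingale $(N_i)$ satisfies
$$\mathbb P\Big(\sum_i(N_{i+1}-N_i)^2>a^2\Big)\le\frac3a\sup_i\mathbb E|N_i|,\qquad a>0.$$
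Apply it to $M$ at the finitely valued stopping times $s_0\le\vartheta_0\le s_1\le\vartheta_1\le\cdots$, with $a=(\eta r/4)\sqrt{\ell/250}$. We obtain, with $C$ independent of $\ell$,
$$\mathbb P(\text{at least }\ell/250\text{ blocks are not quiet})\le\frac C{\eta\sqrt\ell}. \tag{18}$$

**Step 3: In a quiet block, the state gives a one-sided bound on $Y^\circ-Y$.** Put $\Omega_0\triangleq\Omega_*\cap\{|X-Y|_*<\gamma r\}$. For each $k$ in block $j$, we construct sets $S_k^\pm$ whose only randomness comes from $M_{s_j}$. They will have the property that on $\Omega_0$, if the block is quiet,
$$\tilde Y_{t_k}\in S_k^\pm\quad\Longrightarrow\quad\pm\lambda\cdot(Y^\circ_{t_k}-Y_{t_k})\ge-4\eta r. \tag{19}$$
In this step we write $t=t_k$ and drop the subscripts $t,u$ from $\phi,\phi^\circ,\chi$.

*The class $\mathscr L_K$.* Define
$$\psi_k(z)\triangleq\lambda\cdot[\phi(z)-\phi^\circ(z)]-M_{s_j},\qquad S_k^\pm\triangleq\{z:\pm\psi_k(z)\ge0\}.$$
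These sets cover $\mathbb R^n$. By (5),
$$\begin{aligned}\lambda\cdot(Y_t^\circ-Y_t)={}&\psi_k(\tilde Y_t)-(M_t-M_{s_j})\\&+\lambda\cdot[\phi(Y_t)-\phi(\tilde Y_t)]-\lambda\cdot[\phi^\circ(Y^\circ_t)-\phi^\circ(\tilde Y_t)].\end{aligned} \tag{20}$$
On $\Omega_0$ we have $|Y_t-\tilde Y_t|\le(3\Gamma+\eta/4)r$. By (16), in a quiet block the last three terms of (20) have total size at most $2\eta r$. This proves (19).

*The class $\mathscr S$.* By (16), $\chi^\circ\triangleq\mathrm{id}+\phi^\circ$ is an increasing bijection of $\mathbb R$ with a $2$-Lipschitz inverse. Extend it by fixing $\pm\infty$. By Lemma 4.4, the map
$$\nu(z)\triangleq(\chi^\circ)^{-1}\big(\chi(z)-M_{s_j}\big)$$
is nondecreasing. Since $M_t=\chi(Y_t)-\chi^\circ(Y_t^\circ)$, in a quiet block we have $|\nu(Y_t)-Y_t^\circ|\le\eta r/2$. On $\Omega_0$ it follows that $|\nu(Y_t)-\tilde Y_t|<\eta r$. Define
$$S_k^+\triangleq\{z:\nu(z+3\eta r)\ge z+\eta r\},\qquad S_k^-\triangleq\{z:\nu(z-3\eta r)\le z-\eta r\}.$$
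If $\tilde Y_t\in S_k^+$, then $\nu(Y_t)<\nu(\tilde Y_t+3\eta r)$, so $Y_t<\tilde Y_t+3\eta r$. Similarly, $\tilde Y_t\in S_k^-$ gives $Y_t>\tilde Y_t-3\eta r$. This proves (19).

These two sets need not cover $\mathbb R$. They do satisfy
$$z\notin S_k^+,\quad2\eta r\le z'-z\le6\eta r\quad\Longrightarrow\quad z'\in S_k^-, \tag{21}$$
because $\nu(z'-3\eta r)\le\nu(z+3\eta r)<z+\eta r\le z'-\eta r$.

**Step 4: Many blocks contain an extreme increment of the wrong sign.** Call a block *marked* if (15) occurs in it. Condition on $\mathscr G_j\triangleq\mathscr F_{s_j}\vee\sigma(\zeta_i:i<j)$. Then $Y^\circ_{s_j}$ and the sets $S_k^\pm$ of block $j$ are fixed. The vector $\zeta_j$ and the future increments of $W$ keep their joint law.

For $\mathscr L_K$, condition (14) holds because the two sets cover $\mathbb R^n$.

For $\mathscr S$, note that $\sigma(x_t)\ne0$ on $[u_0,u]$ by (16). Suppose $|Y^\circ_{s_j}-x_{s_j}|\le\sqrt{\varepsilon+\delta}$. Lemma 4.5 and (21) then give, for the conditional probabilities,
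$$\mathbb P(\tilde Y_{t_k}\notin S_k^+)\le\mathbb P(Y'_k\in S_k^-)+o(1)\le\mathbb P(\tilde Y_{t_k}\in S_k^-)+o(1).$$
So (14) holds again. Since $\mathbb E|Y^\circ-x|_*\le C(\varepsilon+\delta)$, the supposition holds for all $j$ with probability tending to one.

By Lemma 4.3, with probability tending to one,
$$\mathbb P(\text{block }j\text{ is marked}\mid\mathscr G_j)\ge1/125\qquad\text{for every }j.$$
The indicator that block $j$ is marked is $\mathscr G_{j+1}$-measurable. Subtracting the conditional probabilities gives martingale differences whose sum has variance at most $\ell$. By Chebyshev's inequality,
$$\mathbb P(\text{fewer than }\ell/250\text{ blocks are marked})\le250^2/\ell+o(1). \tag{22}$$

**Step 5: Conclusion.** On $\Omega_0$, no block is both marked and quiet. Otherwise, adding (17) and (19) would give
$$|X_{t_k}-Y_{t_k}|\ge(\theta^2\Gamma-5\eta)r>\gamma r.$$
Thus $\Omega_0$ lies in the union of the events in (18) and (22), and
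$$\limsup\mathbb P(|X-Y|_*<\gamma r)\le\frac C{\eta\sqrt\ell}+\frac{250^2}\ell.$$
Letting $\ell\to\infty$ completes the proof. ∎

### 4.3. Proof of Theorem 2.4(i)

Let $Y\in\mathscr L_{1/(4\delta)}$ and $\mathsf e\triangleq|X-Y|_*$. Use the construction of Step 1 with $\theta^2=9/10$ and $\eta=\Gamma/100$, omitting the second condition in (16).

We now predict only as far as the next sample. Put
$$M^{(k)}\triangleq\lambda\cdot\mathbb E\big[Y_{(k+1)\delta}-Y^\circ_{(k+1)\delta}\mid\mathscr F_{t_k}\big].$$
At sampling times, $X-Y^\circ=R$ by (8). Hence $|M^{(k)}|\le\mathbb E[\mathsf e+|R|_*\mid\mathscr F_{t_k}]$. By the inequalities of Markov and Doob, the event
$$\Omega_1\triangleq\Omega_*\cap\Big\{\mathsf e\le\Gamma r/5,\ \max_k|M^{(k)}|\le\Gamma r/5\Big\}$$
satisfies $\mathbb P(\Omega_1^c)\le10\,\mathbb E\mathsf e/(\Gamma r)+o(1)$.

The maps $\phi,\phi^\circ$ from $t_k$ to $(k+1)\delta$ have Lipschitz constants at most $e^{1/6}-1<1/5$. Take $\psi_k\triangleq\lambda\cdot(\phi-\phi^\circ)$ and $S_k^\pm\triangleq\{\pm\psi_k\ge0\}$. Then (20) holds with $M^{(k)}$ in place of $M_t-M_{s_j}$. On $\Omega_1$, a marked block would therefore give
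$$\frac{\mathsf e}r\ge\frac{9\Gamma}{10}-\eta-\frac\Gamma5-\frac15\Big(\frac\Gamma5+2\Gamma+\frac\eta2\Big)>\frac\Gamma5,$$
which is impossible.

Applying Lemma 4.3 to successive blocks shows that $\mathbb P(\Omega_1)\le(124/125)^\ell$. Letting first $\varepsilon\searrow0$ and then $\ell\to\infty$, we get $\liminf\mathbb E\mathsf e/r\ge\Gamma/10$. ∎

## 5. Proofs of Lemmas 4.2 through 4.5

*Proof of Lemma 4.2.* We bound each mutual information by an increment of entropy, a device familiar from random walks on groups [KV83].

We use the following fact [Kun90, Section 4.6]. An SDE whose coefficients and spatial derivatives of all orders are bounded generates a flow of smooth diffeomorphisms $\Phi_{t,u}$. The map $\Phi_{t,u}$ is measurable with respect to the increments $\mathcal W_{t,u}$ of $W$ on $[t,u]$.

Let $\Sigma_i$ be the columns of $\Sigma$. For (7), Itô's formula gives
$$\log\det D\Phi_{t,u}=\int_t^u\Big[\operatorname{div}\beta-\frac{\varepsilon^2}2\sum_i\operatorname{tr}\big((D\Sigma_i)^2\big)\Big]dv+\varepsilon\sum_i\int_t^u\operatorname{div}\Sigma_i\,dW^i_v,$$
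with the integrands evaluated along the flow. Thus this quantity is integrable, and its mean is at least $-C_0(u-t)$ for a fixed $C_0$.

Since $\tilde Y_s$ has a density, every $\tilde Y_t$ has a density $p_t$. Let $h(t)\triangleq-\mathbb E\log p_t(\tilde Y_t)$. Comparing $\tilde Y$ with the solution of $\dot z=\beta(t,z)$, $z_s=y$, shows that its covariance has trace at most $C\varepsilon^2$. Gaussian laws maximize entropy for a given covariance, so
$$h(t)\le\frac n2\log(C\varepsilon^2),\qquad\text{while}\qquad h(s)=\frac n2\log(2\pi e\,\varepsilon^2\delta^4). \tag{23}$$

The variable $\tilde Y_t$ is independent of $\mathcal W_{t,u}$. Hence the conditional density of $\tilde Y_u$ given $\mathcal W_{t,u}$, evaluated at $\tilde Y_u$, equals $p_t(\tilde Y_t)/\det D\Phi_{t,u}(\tilde Y_t)$. Whenever $h(t)$ is finite, this gives
$$0\le I(\mathcal W_{t,u};\tilde Y_u)\le h(u)-h(t)+C_0(u-t).$$
Taking $t=s$ shows that $h$ is finite everywhere.

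It follows that $h(t)+C_0t$ is nondecreasing. Since $\xi_k$ is a function of $\mathcal W_{k\delta,t_k}$, the increment of $h(t)+C_0t$ over $[k\delta,t_k]$ is at least $I(\xi_k;\tilde Y_{t_k})$. These intervals are disjoint. By (23), the total increment on $[s,s']$ is at most $2nL+C$. ∎

*Proof of Lemma 4.3.* Let $N\triangleq\#\mathcal K$ and $\mathsf p\triangleq\mathbb P(\xi_k\ge\theta\sqrt{2L})=\delta^{\theta^2+o(1)}$. Since $N\sim(s'-s)/\delta$ and $\theta<1$, we have $N\mathsf p/L\to\infty$.

Let $P_k$ be the law of $(\xi_k,\tilde Y_{t_k})$, and let $Q_k$ be the product of its marginals. Let $E_k$ be the set on which (15) holds for one of the two signs. By (14), $Q_k(E_k)\ge\mathsf p/2$. Relative entropy dominates the squared Hellinger distance, so
$$\Big(\sqrt{P_k(E_k)}-\sqrt{Q_k(E_k)}\Big)^2\le\int\big(\sqrt{dP_k}-\sqrt{dQ_k}\big)^2\le I(\xi_k;\tilde Y_{t_k}).$$
Therefore $P_k(E_k)\ge\mathsf p/4-I(\xi_k;\tilde Y_{t_k})$.

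Let $\mathsf N$ be the number of $k$ for which (15) holds. By Lemma 4.2, $\mathbb E\mathsf N\ge N\mathsf p/5$ for small $\varepsilon$. Also, $\mathsf N$ is at most the number of $k$ with $|\xi_k|\ge\theta\sqrt{2L}$, which is binomial with parameters $N$ and $2\mathsf p$. Thus $\mathbb E\mathsf N^2\le5(N\mathsf p)^2$ for small $\varepsilon$. By the Cauchy–Schwarz inequality,
$$\mathbb P(\mathsf N>0)\ge(\mathbb E\mathsf N)^2/\mathbb E\mathsf N^2\ge1/125.\qquad∎$$

*Proof of Lemma 4.4.* This is the classical coupling argument for scalar diffusions; compare [Low09]. For states $y<y'$, take independent paths $\omega,\omega'$ with laws $P_{t,y},P_{t,y'}$. Let $\vartheta$ be their first meeting time.

When either path is held fixed, $\vartheta$ is a stopping time for the other. The strong Markov property therefore gives, for every bounded Borel $\varphi$,
$$\mathbb E[\varphi(\omega_u);\vartheta\le u]=\mathbb E[\varphi(\omega'_u);\vartheta\le u].$$
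On $\{\vartheta>u\}$, continuity gives $\omega_u<\omega'_u$. Hence the law of $\omega_u$ under $P_{t,y}$ is stochastically nondecreasing in $y$.

Its mean is therefore nondecreasing on the set of $y$ for which it has a finite first moment. That set carries the law of $Y_t$. Extend the mean monotonically to $\mathbb R$ to obtain $\chi_{t,u}$. ∎

*Proof of Lemma 4.5.* Put $\mu\triangleq12\eta r/(\varepsilon\delta\,\sigma(x_{k\delta}))$, so that $|\mu|\le C\sqrt{\delta L}$. On $[k\delta,t_k]$, let
$$dY'=\beta(t,Y')\,dt+\varepsilon\Sigma(t,Y')(dW+\mu\,dt),\qquad Y'_{k\delta}=\tilde Y_{k\delta},$$
and set $Y'_k\triangleq Y'_{t_k}$. By Girsanov's theorem and Pinsker's inequality, the total variation distance in the statement is at most $|\mu|\sqrt\delta\to0$.

Gronwall's inequality gives $\|Y'_t-\tilde Y_t\|_2\le Cr$ on this interval. Substituting this bound into the two equations yields
$$\Big\|Y'_k-\tilde Y_{t_k}-\varepsilon\mu\int_{k\delta}^{t_k}\Sigma(t,Y'_t)\,dt\Big\|_2\le Cr\sqrt\delta.$$
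Since $|\beta-b|\le C\delta$ and $|y-x_s|\le\sqrt{\varepsilon+\delta}$, we have $\|\tilde Y_t-x_t\|_2\le C\sqrt{\varepsilon+\delta}$. Hence $\|\Sigma(t,Y_t')-\sigma(x_{k\delta})\|_2\to0$ uniformly. Finally, $\varepsilon\mu\,\sigma(x_{k\delta})\,\delta/3=4\eta r$. Thus $\|Y'_k-\tilde Y_{t_k}-4\eta r\|_2=o(r)$ uniformly, which proves the second claim. ∎

## 6. A Planar Example

We prove Theorem 2.4(ii). Take
$$f=0,\qquad g=(1,0)^\top,\qquad\kappa(x)=-x_1,\qquad\sigma=\operatorname{diag}(1,0),\qquad x_0=0.$$
Then $A_t=\operatorname{diag}(-1,0)$ and $\Lambda=1$. The second coordinate of $X$ is zero, and we use that coordinate to store a scaled-down copy of the missing memory.

Truncate the coefficients as in Lemma 3.1. The construction of Section 3.1 gives $Y^\circ=(y^\circ,0)$, where $y^\circ$ is a scalar diffusion with uniformly Lipschitz coefficients. By (8),
$$X^1=y^\circ-\varepsilon\Theta^0+R^1,\qquad\Theta^0_t\triangleq\tau_t(W_t^1-\bar W_t^1).$$
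The continuous process $\Theta^0$ satisfies $d\Theta^0=-\tau^{-1}\Theta^0dt+\tau\,dW^1$. For $B\ge1$, we cap its singular drift by setting
$$a_t\triangleq\min\{1/\tau_t,\,B/\delta\},\qquad d\Theta=-a_t\Theta\,dt+\tau\,dW^1,\qquad\Theta_0=0.$$
Then
$$\frac d{dt}(\Theta-\Theta^0)=-a_t(\Theta-\Theta^0)+(1-a_t\tau_t)(W^1-\bar W^1).$$
The last term is bounded by $|W-\bar W|_*$. In each sampling interval it vanishes outside a set of length $\delta/B$. Since $a_t\ge1/\delta$, summing a geometric series gives
$$|\Theta-\Theta^0|_*\le\frac{3\delta}B\,|W-\bar W|_*.$$

Now define $Y\triangleq(y^\circ-\varepsilon\Theta,\ \varepsilon\Theta/B)$. Since also $|\Theta^0|_*\le\delta|W-\bar W|_*$, Lemma 3.4 gives
$$\mathbb E|X-Y|_*\le\mathbb E|R|_*+Cr/B.$$
We have $y^\circ=Y^1+BY^2$ and $\varepsilon\Theta=BY^2$, so $Y$ solves a closed SDE in $\mathbb R^2$ driven by $W$. Its drift has Lipschitz constant at most $CB^2/\delta$, and its diffusion coefficient has Lipschitz constant at most $CB$. By (6), $Y\in\mathscr L_{C_1B^2/\delta}$ for a fixed $C_1$.

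If $K_\varepsilon\delta\to\infty$, choose $B=\sqrt{K_\varepsilon\delta/C_1}$. Then $Y\in\mathscr L_{K_\varepsilon}$ and $\mathbb E|X-Y|_*=o(r)$. ∎

## 7. Conclusions

Under Assumptions 2.1 and 2.2, the Markov approximation of [DP23] can be improved to an expected uniform error of $(\Gamma+o(1))\varepsilon\delta^{3/2}\sqrt{\log(1/\delta)}$. Among processes that are Markov in the filtration of the system, no uniformly Lipschitz diffusion has a smaller leading constant. In dimension one, no continuous strong Markov process does either.

Two questions remain open. First, the example of Section 6 uses a coordinate without noise. We have not determined the stiffness needed to achieve error $o(r)$ when $n\ge2$ and $\sigma$ is invertible. Second, our lower bounds use the common filtration, so they do not address arbitrary couplings of the two laws.
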